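# A Pair-Counting Proof of the Gittins Performance Bound in the G/G/k with Setup Times

Claude

*Autonomous unpublished manuscript*

**Abstract.** Why does the Gittins policy stay nearly optimal outside the M/G/1? Hong and Scully bounded its suboptimality gap in the G/G/k with setup times, assuming stability and interarrival times of bounded mean residual life. Their proof integrates a work decomposition law over all ranks and then estimates four cost terms.

We give a short proof in the same model, making explicit a tie-breaking convention that both proofs need. We use one fact about the Gittins rank: a job's worst future rank has the same mean as its remaining work. The bound then follows by giving each pair of jobs a weight and counting the total weight twice. The proof needs no Palm calculus and no earlier multiserver estimates, and it lowers the coefficient of the leading term from about $3.775$ to $1$.

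## 1 Introduction

We study preemptive scheduling to minimize the mean number of jobs $\mathbf E[N]$ when job sizes may be unknown or partly known. In the M/G/1, the Gittins policy is optimal. Hong and Scully [1] showed that it remains nearly optimal under any combination of

- (a) multiple servers,
- (b) non-Poisson renewal arrivals, and
- (c) setup times.

Their main theorem [1, Theorem 4.1] concerns a stable system with $k$ servers, arrival rate $\lambda$, load $\rho$ and setup work $U$, in which the mean residual interarrival time always lies in $[A_{\min},A_{\max}]$. It states that

$$
\mathbf E[N]^{\rm Gtn}_{\rm G/G/k/setup}-\inf_\pi \mathbf E[N]^\pi_{\rm G/G/1}\le \ell_{(a)}+\ell_{(b)}+\ell_{(c)}, \tag{1.1}
$$

where, with $C=1+\frac{9}{8\log 1.5}\approx3.775$,

$$
\begin{aligned}
\ell_{(a)}&=C(k-1)\log\tfrac1{1-\rho},\\
\ell_{(b)}&=\lambda(A_{\max}-A_{\min}),\\
\ell_{(c)}&=\mathbf 1(\mathbf P[U>0]>0)\,\big(2(k-1)+\lambda(A_{\max}+k\mathbf E[U_{\rm e}])\big).
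\end{aligned}
$$

This paper gives a simpler proof of (1.1).

### 1.1 Results

Under the assumptions of [1], recalled in Section 3, we prove a slightly stronger bound (Theorem 4.1). It implies (1.1) with $C=1+1/\log2\approx2.443$ and with $k-1$ in place of $2(k-1)$. The same calculation gives the other two main results of [1]: a bound for a single server with setup times (Theorem 4.2), and heavy-traffic optimality under moment and nondegeneracy conditions (Theorem 4.3).

### 1.2 Main Obstacle and Key Ideas

A job's rank can go both up and down. The proof in [1] tracks, for each $r$, the work held by jobs of rank below $r$, and a job can rejoin that set many times. These *recyclings* need their own point process, Palm expectation and cost term. Idle capacity must also be estimated rank by rank. Two ideas remove these steps.

**Track the worst future rank.** The highest rank a job has yet to visit never increases, so it passes each level at most once. In expectation, it falls exactly as fast as the job is served. Every job thus behaves much like a job of known size.

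**Count pairs.** We give each pair of jobs an explicit weight, which arrivals create and service removes. Service falls short of its ideal removal rate only when the larger of the two worst future ranks drops. Under Gittins, this affects at most $k-1$ pairs per job and level, which bounds the loss on each sample path.

### 1.3 Outline

Sections 2–4 cover related work, the model and the results, and Section 5 previews the argument. Sections 6–8 contain the whole proof of (1.1). Section 9 treats heavy traffic.

## 2 Related Work

### 2.1 Gittins in Multiserver Systems

The closest work is [1], which contains the only earlier proof of (1.1) that we know of. It extends the M/G/k analyses of Scully, Grosof and Harchol-Balter [2] and Scully [3]. It takes the WINE identity from [2] and adapts the recycling and idleness estimates of [3, Chapter 17].

We invoke none of these results, but we borrow several ideas.

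- The bound of $k-1$ on the number of better-ranked jobs appears in [1–3] and, for SRPT, in [5]. The logarithmic integral that accompanies it is also familiar from this literature.
- Correcting for non-Poisson arrivals with the residual interarrival time follows [1], which builds on [12].
- Our count of arrivals during a setup time is the Wald argument of [1, Appendix C].

### 2.2 Worst Future Ranks and Quadratic Potentials

Lemma 6.1 is a form of Weber's prevailing-charge argument [6]. See [7] for the undiscounted case, [8] for continuous time, and [9] for an account in terms of surrogate values. We prove it by the envelope argument used in [2, 4]. The term *worst future rank* comes from the SOAP analysis [10], which applies it to one tagged job.

Whittle [11] showed that the relative cost in Klimov-type problems is quadratic in the state, which suggests a sum over pairs. Our pair weight is the cross term of the squared work used in [1, 2], integrated over ranks and evaluated at worst future ranks. Our contribution is to apply worst future ranks to all jobs at once and to bound the resulting loss pathwise.

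## 3 Model

### 3.1 Arrivals, Servers and Setup Times

Job $j$ arrives at time $t_j$, where $t_1=0$ and the system starts empty. The interarrival times $A_j=t_{j+1}-t_j$ are i.i.d. copies of $A$, and the job sizes are i.i.d. copies of $S$. Let $\lambda=1/\mathbf E[A]$ and $\rho=\lambda\mathbf E[S]<1$. For a nonnegative $V$, write $\mathbf E[V_{\rm e}]=\mathbf E[V^2]/(2\mathbf E[V])$, read as $0$ if $V=0$.

There are $k$ servers of speed $1/k$, each idle, setting up, or busy.

- A busy server turns idle when busy servers outnumber jobs.
- An idle server starts setting up when an arrival makes jobs outnumber non-idle servers.
- A setup is never canceled. It lasts an i.i.d. time $kU$ of finite mean, after which the server is busy.

The case $U=0$ is the G/G/k. Arrivals, jobs and setup times are mutually independent.

Policies are preemptive, non-idling and non-anticipating. They may randomize and share servers. Let $s_i(t)$ be the service job $i$ has received by time $t$, and let $\alpha_i(t)\le1/k$ be its service rate. Then $J=\sum_i\alpha_i$ is the fraction of busy servers.

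**Assumption 3.1.** The system is stable. In particular, the time averages of $N$ and $J$ converge almost surely to their steady-state means, $\mathbf E[N]\le\infty$ and $\rho$.

**Assumption 3.2.** There are constants $0\le A_{\min}\le A_{\max}<\infty$ such that $\mathbf E[A-a\mid A>a]\in[A_{\min},A_{\max}]$ for all $a\ge0$ with $\mathbf P[A>a]>0$.

### 3.2 Jobs and the Gittins Policy

A job that has received service $s$ is in state $X(s)$, which the scheduler observes. Here $X$ is a strong Markov process that is absorbed at $s=S$, and different jobs follow i.i.d. copies of it. For a set of states $\mathbb Y$, let $\sigma_{\mathbb Y}$ be the service needed to finish or enter $\mathbb Y$. The rank of state $x$ is

$$
\operatorname{rank}(x)=\inf_{\mathbb Y}\frac{\mathbf E_x[\sigma_{\mathbb Y}]}{\mathbf P_x[\sigma_{\mathbb Y}=S]}.
$$

In the *Gittins game*, one pays for serving a single job and may give up at penalty $r>0$. Its value is

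$$
V_x(r)=\inf_{\mathbb Y}\big(\mathbf E_x[\sigma_{\mathbb Y}]+r\,\mathbf P_x[\sigma_{\mathbb Y}<S]\big). \tag{3.1}
$$

By these definitions, giving up at once is optimal exactly when $\operatorname{rank}(x)\ge r$. As in [1, Appendix B.3] and [4], we assume that the job model is regular enough for basic optimal stopping theory. That is, the objects above are measurable, and (3.1) is attained by $\mathbb Y=\{\operatorname{rank}\ge r\}$.

Gittins assigns the busy servers to the jobs of least rank. Say that a job *crosses* $r$ when service takes its rank from above $r$ to at most $r$, counting completion as a drop to rank $0$. For each $r$, Gittins almost surely has the following property.

> $(\star)$ When a job crosses $r$, at most $k-1$ other jobs either had rank at most $r$ just beforehand or cross $r$ at the same instant.

Without server sharing, $(\star)$ holds because each job it mentions occupies a server. With sharing, it includes a tie-breaking convention: tied jobs may not share a server to descend through a rank together. The proof in [1, Section 8.2] relies on the same property, treating crossings one at a time.

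Such a convention is necessary. In the M/D/1, sharing the server among jobs of equal remaining size serves only jobs of least rank, yet it is strictly suboptimal.

## 4 Main Results

All results are for the model of Section 3, including Assumptions 3.1 and 3.2.

**Theorem 4.1.** *We have*

$$
\mathbf E[N]^{\rm Gtn}_{\rm G/G/k/setup}-\inf_\pi \mathbf E[N]^\pi_{\rm G/G/1}\le (k-1)\log\frac1{1-\rho}+\lambda(A_{\max}-A_{\min})+\Delta,
$$

*where*

$$
\Delta=\begin{cases}(k-1)\min\{1,\frac{\rho}{1-\rho}\}&\text{if }U=0\text{ almost surely},\\[2pt] k-1+\lambda(A_{\max}+k\mathbf E[U_{\rm e}])&\text{otherwise.}\end{cases}
$$

*In particular, (1.1) holds.*

**Theorem 4.2.** *In the G/G/1/setup, every non-idling policy $\pi$ satisfies*

$$\mathbf E[N]^{\rm Gtn}\le\mathbf E[N]^\pi+\lambda(A_{\max}-A_{\min}).$$

In the heavy-traffic limit $\rho\to1$, we fix $k$, $U$ and the job process, and we rescale $A$.

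**Theorem 4.3.** *Suppose that $\mathbf E[U_{\rm e}]<\infty$, that $S$ and $A$ are not both deterministic, and that either $k=1$ or $\mathbf E[S^2]<\infty$. Then*

$$\lim_{\rho\to1}\frac{\mathbf E[N]^{\rm Gtn}_{\rm G/G/k/setup}}{\inf_\pi \mathbf E[N]^\pi_{\rm G/G/1}}=1.$$

For $k\ge2$, the version in [1] asks for $\mathbf E[S^2(\log S)^+]<\infty$. The condition $\mathbf E[U_{\rm e}]<\infty$ is implicit there, since otherwise $\ell_{(c)}=\infty$.

## 5 Proof Overview

Let $G_i$ be the worst future rank of job $i$. We give the pair $\{i,j\}$ a weight $\psi(G_i,G_j)$ and choose a companion function $\varphi$. In the M/G/1, the pairs containing job $j$ then behave as follows, in expectation.

- New arrivals add weight at rate $\varphi(G_j)-1$.
- Serving another job removes weight at rate at most $\varphi(G_j)$, with equality under Gittins.

The two rates differ by $1$ per job, so balancing weight added against weight removed yields $\mathbf E[N]$. Non-Poisson arrivals perturb only the first count. Multiple servers and setup times perturb only the second.

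## 6 The Worst Future Rank

Define

$$
\Gamma(s)=\sup_{s<u<S}\operatorname{rank}(X(u)),\qquad G=\Gamma(0),
$$

with $\sup\emptyset=0$. For job $i$, let $G_i(t)=\Gamma_i(s_i(t))$. This process is nonincreasing and right-continuous. It is constant until the job arrives and zero once the job completes. The scheduler cannot observe it.

**Lemma 6.1.** *If $\mathbf E_x[S]<\infty$, then $\mathbf E_x[G]=\mathbf E_x[S]$, and $G\ge\operatorname{rank}(x)$ holds $\mathbf P_x$-almost surely.*

*Proof.* Let $\bar G=\max\{G,\operatorname{rank}(x)\}$ and $\sigma_r=\sigma_{\{\operatorname{rank}\ge r\}}$. Then

$$\{\bar G>r\}\subseteq\{\sigma_r<S\}\subseteq\{\bar G\ge r\}.$$

By (3.1), $V_x$ is concave and $0\le V_x(r)\le\min\{r,\mathbf E_x[S]\}$. Because $\sigma_r$ is optimal, $V_x$ has a supporting line at $r$ of slope $\mathbf P_x[\sigma_r<S]$. Hence $V_x'(r)=\mathbf P_x[\bar G>r]$ for almost every $r$, so $V_x(r)=\mathbf E_x[\min\{\bar G,r\}]$. This gives

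$$
\mathbf E_x[S\,\mathbf 1(\bar G<r)]\le\mathbf E_x[\sigma_r]\le\mathbf E_x[\min\{\bar G,r\}]\le\mathbf E_x[S].
$$

Letting $r\to\infty$ shows first that $\bar G<\infty$ almost surely, and then that $\mathbf E_x[\bar G]=\mathbf E_x[S]$.

By the Markov property, $\sup_{s\le u<S}\operatorname{rank}(X(u))$ therefore has mean $\mathbf E_x[(S-s)^+]$. Letting $s\downarrow0$ gives $\mathbf E_x[G]=\mathbf E_x[S]$, so $G=\bar G$ almost surely. ∎

Let $\mathcal F^i_t$ be generated by the system's history up to time $t$ together with all randomness other than job $i$'s path.

**Lemma 6.2.** *Under any policy, every nonnegative $\mathcal F^i$-predictable process $f$ satisfies*

$$
\mathbf E\int_0^\infty f\,(-dG_i)=\mathbf E\int_0^\infty f\,\alpha_i\,dt.
$$

*Proof.* Lemma 6.1 and the Markov property give $\mathbf E[G_i(t)\mid\mathcal F^i_t]=\mathbf E[S_i-s_i(t)\mid\mathcal F^i_t]$. So for $t<t'$,

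$$\mathbf E[G_i(t)-G_i(t')\mid\mathcal F^i_t]=\mathbf E[s_i(t')-s_i(t)\mid\mathcal F^i_t].$$

This is the claim for $f=\mathbf 1_E\mathbf 1_{(t,t']}$ with $E\in\mathcal F^i_t$. The monotone class theorem extends it to all $f$. ∎

Our integrands are built from three kinds of predictable process:

- left-continuous adapted processes;
- functions of time and the arrival times;
- $G_j$ for $j\ne i$, which is a function of job $j$'s path and the continuous adapted process $s_j$.

For example, let $f$ indicate the countable set of arrival times and jump times of the $G_j$, $j\ne i$. The lemma shows that, almost surely, $G_i$ jumps at none of these times.

## 7 Counting Pairs of Jobs

### 7.1 The Pair Weight

Write $\wedge$ and $\vee$ for minimum and maximum. Define

$$
\rho_r=\lambda\mathbf E[G\,\mathbf 1(G\le r)],\qquad h(r)=\frac1{1-\rho_r},
$$

$$
\varphi(y)=\int_0^1h(y/u)\,du,\qquad \psi(x,y)=(x\wedge y)\,\varphi(x\vee y).
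$$

By Lemma 6.1, $\lambda\mathbf E[G]=\rho$. So $h$ and $\varphi$ are nondecreasing, equal $1$ at $0$, and are at most $1/(1-\rho)$.

**Lemma 7.1.** *For $y\ge0$ and $0\le x'\le x$,*

$$\lambda\mathbf E[\psi(G,y)]=\varphi(y)-1, \tag{7.1}$$

$$0\le(x-x')\varphi(y)-\big(\psi(x,y)-\psi(x',y)\big)\le\int_{x'\vee y}^{x\vee y}h(r)\,dr. \tag{7.2}$$

*Proof.* Both claims are immediate for $y=0$. For $y>0$,

$$\varphi(y)=y\int_y^\infty \frac{h(r)}{r^2}\,dr,\qquad \psi(x,y)=xy\int_{x\vee y}^\infty \frac{h(r)}{r^2}\,dr.$$

Tonelli's theorem gives $\lambda\mathbf E[\psi(G,y)]=y\int_y^\infty\rho_rh(r)r^{-2}\,dr$. Since $\rho_rh(r)=h(r)-1$, this is (7.1).

For $x<y$, we have $\partial_x\psi=\varphi(y)$. For almost every $x>y$,

$$
\varphi(y)-\partial_x\psi=y\int_y^x\frac{h(r)}{r^2}\,dr+\frac yx\,h(x)\in[0,h(x)],
$$

because $h$ is nondecreasing. Integrating over $x$ gives (7.2). ∎

Let $\kappa=\mathbf E[\varphi(G)]$. By (7.1), (7.2) and the symmetry of $\psi$, the function $\varphi$ is Lipschitz with constant $\lambda\kappa$.

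### 7.2 Statement and Proof of the Counting Bound

We count over the first $\nu$ jobs, up to time $T=t_{\nu+1}$. When $k=1$, let $\nu_0$ be the number of jobs in the first busy cycle. It is the same for all non-idling policies, and it has finite mean because $\rho<1$.

We take $\nu$ to be a constant $n$, or $\nu_0$, or $n\wedge\nu_0$. In each case $T$ is a stopping time, and $\{j\le\nu\}$ is independent of $A_j$ and of job $j$'s path. Wald's identity therefore applies, and $\mathbf E[\nu]=\lambda\mathbf E[T]$.

A job is *present* from just after its arrival up to and including its completion time. Define

$$
\Phi(t)=\sum_{j\text{ present}}\varphi(G_j(t)),\qquad \langle f\rangle=\frac1{\mathbf E[T]}\,\mathbf E\int_0^Tf(t)\,dt,
$$

$$
\beta=\mathbf E\int_0^S\varphi(\Gamma(s))\,ds,\qquad B=1+\lambda\beta+\kappa(\lambda\mathbf E[A_{\rm e}]-1).
$$

The constant $B$ is finite, since $\varphi$ is bounded and $\mathbf E[A_{\rm e}]\le A_{\max}$. It does not depend on $k$, $U$ or the policy.

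**Theorem 7.2.**

*(i) If $k=1$ and $\nu=\nu_0$, then under any policy,*

$$\langle N\rangle\ge B-\lambda A_{\max}+\langle(1-J)\Phi\rangle.$$

*(ii) If $\nu$ is bounded, then under Gittins,*

$$\langle N\rangle\le B-\lambda A_{\min}+\langle(1-J)\Phi\rangle+(k-1)\log\frac1{1-\rho}.$$

*Proof.* We may assume $\langle N\rangle<\infty$: this is automatic in (ii), and otherwise (i) is trivial. We evaluate the mean of

$$Z=\sum_{i<j\le\nu}\psi\big(G_i(t_j),G_j(t_j)\big)$$

in two ways.

**Step 1: weight added by arrivals.** Let $Y=\Phi-N$. This process rises by $\varphi(G_j(0))-1$ when job $j$ arrives. Otherwise it decreases, according to the measure $dD=\sum_i-d\varphi(G_i)$.

Job $j$'s path and $A_j$ are independent of everything before its arrival. So (7.1) gives

$$\mathbf E[Z]=\frac1\lambda\,\mathbf E\sum_{j\le\nu}Y(t_j-)=\mathbf E\sum_{j\le\nu}A_j\,Y(t_j-).$$

For $t\in(t_j,t_{j+1})$, we have $Y(t_j-)=Y(t)+D(t_j,t]-(\varphi(G_j(0))-1)$. Integrating over this interval and summing over $j$ yields

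$$
\mathbf E[Z]=\mathbf E[T]\,\big(\langle Y\rangle+1-\kappa\big)+\mathbf E\int_0^TA_{\rm res}\,dD, \tag{7.3}
$$

where $A_{\rm res}(t)$ is the time until the next arrival.

Until that arrival occurs, $D$ evolves independently of when it will occur. We may therefore replace $A_{\rm res}(t)$ in (7.3) by $m(t)=\mathbf E[A-a\mid A>a]$, where $a$ is the time since the last arrival. We use three facts.

- By Wald's identity, $\langle m\rangle=\langle A_{\rm res}\rangle=\mathbf E[A_{\rm e}]$.
- The total decrease of $Y$ is at most its total increase, so $\mathbf E[D(0,T]]\le\lambda(\kappa-1)\mathbf E[T]$. Equality holds in case (i), where the system ends empty.
- If $f\ge0$ depends only on time and the arrival times, then $\mathbf E\int_0^Tf\,dD\le\lambda\kappa\langle f\rangle\mathbf E[T]$. This follows from the Lipschitz bound on $\varphi$, Lemma 6.2 and $J\le1$.

Write $m=A_{\min}+(m-A_{\min})$ and apply these facts with $f=m-A_{\min}$. The last term of (7.3) is then at most $\mathbf E[T]$ times

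$$\lambda(\kappa-1)A_{\min}+\lambda\kappa(\mathbf E[A_{\rm e}]-A_{\min})=\lambda\kappa\mathbf E[A_{\rm e}]-\lambda A_{\min}.$$

In case (i), writing $m=A_{\max}-(A_{\max}-m)$ gives the reverse bound with $A_{\max}$. Hence

$$
\frac{\mathbf E[Z]}{\mathbf E[T]}+\lambda\beta\quad
\begin{cases}\ \ge\langle\Phi\rangle-\langle N\rangle+B-\lambda A_{\max}&\text{in case (i)},\\[2pt]
\ \le\langle\Phi\rangle-\langle N\rangle+B-\lambda A_{\min}&\text{in case (ii).}\end{cases} \tag{7.4}
$$

**Step 2: weight removed by service.** Fix two jobs $i<j\le\nu$, and let $(a,b]$ be the part of $(0,T]$ during which both are present. Partition this interval. On each piece, move first $G_i$ and then $G_j$ to its new value, applying (7.2) to each move.

The upper bounds in (7.2) telescope. As the mesh shrinks, the sums converge to Stieltjes integrals, because $\varphi$ is bounded and continuous and $G_i,G_j$ have no common jumps. So the weight the pair loses over $(a,b]$ is

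$$
\int_{(a,b]}\varphi(G_j)\,(-dG_i)+\int_{(a,b]}\varphi(G_i)\,(-dG_j)-\varepsilon_{ij},
$$

where

$$
0\le\varepsilon_{ij}\le\int_{G_i(b)\vee G_j(b)}^{G_i(a)\vee G_j(a)}h(r)\,dr. \tag{7.5}
$$

The total weight lost by all pairs is at most $Z$, with equality in case (i). By Lemma 6.2, the Stieltjes integrals, summed over all pairs, have mean

$$
\mathbf E\int_0^T\sum_i\alpha_i\big(\Phi-\varphi(G_i)\big)\,dt=\mathbf E[T]\langle J\Phi\rangle-\mathbf E\sum_{i\le\nu}\int_0^{s_i(T)}\varphi(\Gamma_i(s))\,ds.
$$

By Wald's identity, the last expectation is at most $\lambda\beta\,\mathbf E[T]$, again with equality in case (i). Hence

$$
\frac{\mathbf E[Z]}{\mathbf E[T]}+\lambda\beta\quad
\begin{cases}\ \le\langle J\Phi\rangle&\text{in case (i)},\\[2pt]
\ \ge\langle J\Phi\rangle-\mathbf E\big[\sum_{i<j}\varepsilon_{ij}\big]/\mathbf E[T]&\text{in case (ii).}\end{cases} \tag{7.6}
$$

Comparing (7.4) and (7.6) proves (i).

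**Step 3: the loss under Gittins.** Fix $r>0$. A pair's integral in (7.5) includes level $r$ only if $G_i\vee G_j$ falls from above $r$ to at most $r$ while both jobs are present. Charge the pair to a member whose worst future rank passes $r$ at that instant.

By Lemma 6.1, almost surely each job's rank is at most its worst future rank at all rational times. So the charged job crosses $r$ at that instant, and its partner either crosses too or had rank at most $r$ just beforehand.

Each $G_i$ passes $r$ at most once, and only if $G_i(0)>r$. By $(\star)$, job $i$ is then charged at most $k-1$ times. Integrating over $r$ gives, almost surely,

$$\sum_{i<j}\varepsilon_{ij}\le(k-1)\sum_{i\le\nu}\int_0^{G_i(0)}h(r)\,dr.$$

Let $v(r)=\lambda\mathbf E[G\wedge r]$. Then $\rho_r\le v(r)$, $v'(r)=\lambda\mathbf P[G>r]$ almost everywhere, and $v(\infty)=\rho$. By Wald's identity,

$$
\frac{\mathbf E\big[\sum_{i<j}\varepsilon_{ij}\big]}{\mathbf E[T]}\le(k-1)\int_0^\infty\frac{v'(r)}{1-v(r)}\,dr=(k-1)\log\frac1{1-\rho}.
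$$

Together with (7.4) and (7.6), this proves (ii). ∎

## 8 Bounding Gittins's Suboptimality Gap

### 8.1 Analysis of Unused Capacity

**Lemma 8.1.** *With $\nu=n$, we have $\limsup_{n\to\infty}\langle(1-J)\Phi\rangle\le\Delta$.*

*Proof.* Since $\Phi\le N/(1-\rho)$, it suffices to show that $\limsup\langle(1-J)N\rangle\le(1-\rho)\Delta$. Assumption 3.1 and the uniform integrability of $T/n$ give $\langle J\rangle\to\rho$.

Without setup times, $J<1$ implies $N=kJ\le k-1$. Hence $(1-J)N\le(k-1)\min\{1-J,J\}$, and the claim follows.

With setup times, we may assume $\mathbf E[U_{\rm e}]<\infty$. While a server is idle, $N\le k-1$. At age $a$ of a setup triggered by job $j$, we thus have $N\le k-1+M_j(a)$, where $M_j(a)$ counts the jobs $j,j+1,\dots$ that arrive by time $t_j+a$. Wald's identity and Assumption 3.2 give

$$\mathbf E[M_j(a)]=\lambda\big(a+\mathbf E[A_{\rm res}(t_j+a)]\big)\le\lambda(a+A_{\max}).$$

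Assign each job $j$ an i.i.d. setup time $L_j\sim kU$, and let $I_j$ indicate that job $j$ triggers a setup. Then $I_j$, $L_j$ and $M_j$ are independent, so

$$\mathbf E\Big[I_j\int_0^{L_j}M_j(a)\,da\Big]\le\lambda(A_{\max}+k\mathbf E[U_{\rm e}])\,\mathbf E[I_jL_j].$$

Each non-busy server contributes $1/k$ to $1-J$. Therefore

$$
\langle(1-J)N\rangle\le(k-1)\langle1-J\rangle+\lambda(A_{\max}+k\mathbf E[U_{\rm e}])\,\frac{\mathbf E\big[\frac1k\sum_{j\le n}I_jL_j\big]}{\mathbf E[T]}.
$$

At most $k$ setups are unfinished at time $T$, so

$$\frac1k\sum_{j\le n}I_jL_j\le\int_0^T(1-J)\,dt+\max_{j\le n}L_j.$$

The maximum has mean $o(n)$ because $\mathbf E[U]<\infty$. The claim now follows from $\langle1-J\rangle\to1-\rho$. ∎

### 8.2 Proofs of Main Results

For a single server, the cycle formula for steady-state means gives $\mathbf E[N]=\langle N\rangle$ with $\nu=\nu_0$. If a policy remembers earlier cycles, that memory acts as independent randomization within the current cycle.

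*Proof of Theorem 4.1.* By Theorem 7.2(i), every policy $\pi$ satisfies

$$\mathbf E[N]^\pi_{\rm G/G/1}\ge B-\lambda A_{\max}. \tag{8.1}$$

For Gittins, take $\nu=n\to\infty$. Assumption 3.1 and Fatou's lemma give $\mathbf E[N]\le\liminf\langle N\rangle$. So by Theorem 7.2(ii) and Lemma 8.1,

$$\mathbf E[N]^{\rm Gtn}_{\rm G/G/k/setup}\le B-\lambda A_{\min}+\Delta+(k-1)\log\frac1{1-\rho}.$$

Subtracting (8.1) proves the bound.

To deduce (1.1), note that $\Delta\le\ell_{(c)}$ when there are setup times. When there are none, put $z=\log\frac1{1-\rho}$. Convexity of $e^z$ on $[0,\log2]$ gives

$$\Delta=(k-1)\min\{1,e^z-1\}\le\frac{(k-1)z}{\log2},$$

and $1+1/\log2<C$. ∎

*Proof of Theorem 4.2.* Apply Theorem 7.2(ii) with $k=1$ and $\nu=n\wedge\nu_0$. By monotone convergence, its conclusion also holds for $\nu=\nu_0$.

Within a busy cycle, $(1-J)\Phi$ is nonzero only during the initial setup, before any job has been served. So $\langle(1-J)\Phi\rangle$ is the same for all non-idling policies. Comparing with Theorem 7.2(i) completes the proof. ∎

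## 9 Heavy-Traffic Optimality

*Proof of Theorem 4.3.* The ratio is at least $1$. A single fast server can imitate any G/G/k/setup policy, and using its spare capacity only makes jobs finish sooner.

Let $\epsilon=1-\rho$. Rescaling $A$ leaves $\lambda A_{\min}$ and $\lambda A_{\max}$ fixed, so the gap in Theorem 4.1 is at most $(k-1)\log(1/\epsilon)+O(1)$. We show that the G/G/1 optimum grows faster than this.

The proof of (8.1) remains valid if $\Gamma(s)$ is replaced by the true remaining work $(S-s)^+$, for which $\lambda\mathbf E[G]=\rho$ and Lemma 6.2 are trivial. Make this replacement, and put

$$\mu_1(r)=\mathbf E[S\,\mathbf 1(S\le r)],\qquad \mu_2(r)=\mathbf E[(S\wedge r)^2],\qquad c_A^2=\lambda^2\operatorname{Var}[A].$$

Tonelli's theorem gives

$$\kappa=\int_0^\infty\frac{h\mu_1}{r^2}\,dr,\qquad 2\beta=\int_0^\infty\frac{h\mu_2}{r^2}\,dr,\qquad \int_0^\infty\frac{\mu_1}{r^2}\,dr=1.$$

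Using $2\lambda\mathbf E[A_{\rm e}]=1+c_A^2$ and $h\mu_1=\mu_1+\lambda h\mu_1^2$, we obtain

$$2B=1+\int_0^\infty\frac{h}{r^2}\Big(\lambda(\mu_2-\mu_1^2)+c_A^2\mu_1\Big)\,dr.$$

The expression in large parentheses is nonnegative. Since $\lambda\mu_1\le1$, it is at least $\lambda\mu_2$ times $1-(1-c_A^2)\mu_1^2/\mu_2$. This factor does not depend on $\rho$, and it has a positive limit as $r\to\infty$ because $S$ and $A$ are not both deterministic.

So there are $\delta,r_0>0$, independent of $\rho$, such that

$$
B\ge\delta\int_{r_0}^\infty\frac{\lambda\mu_2(r)}{r^2\,(\epsilon+\lambda q(r))}\,dr,\qquad\text{where } q(r)=\mathbf E[S\,\mathbf 1(S>r)]. \tag{9.1}
$$

**Case $k=1$.** Let $F(r)=\int_r^\infty\mu_2(u)u^{-2}\,du$. By Tonelli's theorem, $q(r)\le F(r)\le2\mathbf E[S]$. Replacing $q$ by $F$ in (9.1) gives

$$B\ge\delta\log\big(1+\lambda F(r_0)/\epsilon\big)\to\infty.$$

**Case $\mathbf E[S^2]<\infty$.** Here $rq(r)\to0$. For any $\eta>0$, choose $r_1\ge r_0$, independent of $\rho$, such that $\lambda q(r)\le\eta/r$ for all $r\ge r_1$. Then (9.1) gives

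$$B\ge\frac{\delta\lambda\mu_2(r_0)}{\eta}\log\Big(1+\frac{\eta}{\epsilon r_1}\Big).$$

As $\eta$ is arbitrary, $B/\log(1/\epsilon)\to\infty$.

In both cases, (8.1) shows that the gap is negligible relative to the optimum. ∎

## 10 Conclusion

The bound of Hong and Scully follows from one identity about a single job (Lemma 6.1), elementary calculus for a pair of jobs (Lemma 7.1), and a double count. The Gittins priority rule enters only in Step 3 of Theorem 7.2, and the multiserver setup rules enter only in Lemma 8.1.

Like [1], we have assumed stability rather than proved it. We also leave open whether the logarithmic term is needed when Gittins is compared with the best $k$-server policy.
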